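# On the Bias of Some Multivariate M-Functionals under Nearly Coplanar Contamination

Claude

*Autonomous unpublished manuscript*

Running title: *Bias and Coplanarity*

**ABSTRACT.** Tyler's M-functional of scatter on $\mathbb R^q$ can break down only when, for some $k$, a fraction $k/q$ of the distribution approaches a $k$-dimensional subspace. We determine how large the bias can become before this happens, measuring distance from coplanarity by a normalized trimmed mean of squared sines. Let a spherical distribution be contaminated at level $\epsilon\le1/2$, where $s+1/2\le\epsilon q\le s+3/4$ for an integer $s\ge1$. There are absolute constants $c,C$ such that, for $h\le c$, the largest condition number attainable at distance at least $h$ lies between $\binom{s+c/h}{s}$ and $\binom{s+C/h}{s}$. Thus a condition number $2^s$ can occur at a distance of order $1/s$. Over all distributions the same bounds hold with $s=q-1$, and the lower bound then applies to every linear equivariant scatter functional. Under a margin condition of Artstein-Avidan, Kaplan and Sharir with a fixed small margin, we reduce their exponent from order $q$ to order $\log q$ and show that this order is best possible. The contamination results extend to the symmetrized functional and, at the t model with integer degrees of freedom, to the scatter-only t M-functional.

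*Keywords and phrases:* breakdown, condition number, coplanar contamination, maximum bias, radial isotropic position, symmetrization, tight contamination.

## 1 Introduction

The classical affine equivariant M-estimates of scatter have breakdown points of at most $1/q$ in dimension $q$, see Maronna (1976) and Stahel (1981). One reason to use them nevertheless is that the contaminations responsible for breakdown are special. Following Tyler (1986), Dümbgen & Tyler (2005) made this precise for Tyler's (1987) M-functional, for its symmetrized version and for the t M-functionals. Tyler's functional diverges along a sequence of contaminations only if they become *coplanar*, in the sense that in the limit some subspace $V$ carries a fraction $\dim(V)/q$ of the total mass.

That result is proved by compactness and supplies no rate. It leaves open whether a contamination causing a very large, but finite, bias must be nearly coplanar in any useful sense. The maximum bias calculations of Maronna & Yohai (1990) and Adrover (1998) do not settle this, since they give finite bounds only below the breakdown point.

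Quantitative results have come mainly from computer science, where standardizing by Tyler's matrix is called passing to radial isotropic position, cf. Forster (2002) and Hardt & Moitra (2013). Kwok, Lau & Ramachandran (2019), Franks & Moitra (2020) and Lau & Ramachandran (2025) use expansion conditions to control the estimate for data that are already nearly standardized. The closest work to ours is that of Artstein-Avidan, Kaplan & Sharir (2020). They make no such assumption, and bound the conditioning by a $(q-1)$-th power of a measure of degeneracy. Their bound is also the one used by Jambulapati, Li & Tian (2025). We know of no earlier matching upper and lower bounds.

In section 2 we introduce an index $\gamma(Q)\in[0,1]$ which vanishes exactly at coplanar distributions. We show that the condition number of Tyler's functional is at most a binomial coefficient in $q-1$ and $1/\gamma(Q)$. For small values of the index, no linear equivariant functional has a better worst case, apart from a constant factor in the index. Our main result treats contaminated spherical distributions with $\epsilon\le1/2$. Here $q-1$ is replaced by an integer close to $\epsilon q$, the ratio of the contamination level to the breakdown point. The matching example shows that the coplanarity principle is weak in high dimensions: the bias can be exponentially large in $\epsilon q$ while the index is still of order $1/(\epsilon q)$. In section 2.2 we find the correct order of the exponent in the bound of Artstein-Avidan, Kaplan & Sharir for margins between $q^{-1/2}$ and a small constant.

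Section 3 concerns the symmetrized functional, under both arbitrary and tight contamination, and section 4 the t M-functionals of scatter. All proofs are collected in the appendix.

## 2 Tyler's M-functional of scatter

Let $q\ge2$, and let $\mathcal V$ be the set of linear subspaces $V$ of $\mathbb R^q$ with $1\le\dim(V)<q$. In this section no distribution has an atom at the origin. Tyler's functional $\Sigma(Q)$ is the positive definite solution $M$, with $\det(M)=1$, of

$$M=q\,E_Q\frac{\boldsymbol x\boldsymbol x^\top}{\boldsymbol x^\top M^{-1}\boldsymbol x}.\tag{1}$$

It depends on $Q$ only through $\Pi Q$, the distribution of $\pm\boldsymbol x/\|\boldsymbol x\|$ with an independent random sign. We use the following facts from Kent & Tyler (1988) and Dümbgen (1998); see Propositions 1 and 2 of Dümbgen & Tyler (2005).

**Proposition 1** *The matrix $\Sigma(Q)$ exists and is unique if, and only if,*

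$$Q(V)<\dim(V)/q\quad\text{for all }V\in\mathcal V.\tag{2}$$

*At every such $Q$ the functional is weakly continuous.*

Let $D(x,V):=\operatorname{dist}(x,V)^2/\|x\|^2$ be the squared sine of the angle between $x$ and $V$. We measure the distance of $Q$ from coplanarity by the index

$$\gamma(Q):=\inf_{V,\,t}\ \frac{E_Q[t(\boldsymbol x)D(\boldsymbol x,V)]}{(k/q)(1-k/q)},\qquad k=\dim(V).\tag{3}$$

The infimum is over $V\in\mathcal V$ and measurable functions $0\le t\le1$ with $E_Qt(\boldsymbol x)=k/q$. In words, we average the squared sine over the fraction $k/q$ of the distribution closest to $V$. We then divide by $1-k/q$, the untrimmed average for a spherical distribution. Lemma 8 shows that $\gamma$ takes values in $[0,1]$, is weakly continuous in $\Pi Q$, and is positive exactly when (2) holds. A related Cheeger constant is used by Franks & Moitra (2020) to verify expansion for random samples.

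Write $\kappa(M):=\lambda_1(M)/\lambda_q(M)$ for the ratio of the extreme eigenvalues of $M$. When the uncontaminated value is $I$, the bias considered by Dümbgen & Tyler (2005) lies between $\kappa^{1/2}$ and $\kappa$. For an integer $s\ge1$ and a real number $N\ge0$ put

$$B_s(N):=\binom{s+N}{s}=\prod_{k=1}^s\Big(1+\frac Nk\Big).$$

**Theorem 2** *If $\gamma(Q)>0$, then $\kappa(\Sigma(Q))\le B_{q-1}\big(4/\gamma(Q)\big)$.*

The next result shows that changing the functional does not help. Call a functional $S$ with positive definite values *linear equivariant* if $S(AQ)$ is proportional to $AS(Q)A^\top$ for every nonsingular $A$, where $AQ$ is the distribution of $A\boldsymbol x$.

Throughout, $c$ and $C$ are positive absolute constants. We have not tried to optimize them (the proofs use $c=10^{-12}$), so the lower bounds describe rates rather than numerical values in moderate dimensions.

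**Theorem 3** *Let $S$ be any linear equivariant functional defined at all distributions with a Lebesgue density, and let $0<h\le c$. Then some such distribution $Q$ satisfies*

$$\gamma(Q)\ge h\quad\text{and}\quad\kappa(S(Q))\ge B_{q-1}(c/h).$$

### 2.1 *Contamination beyond the breakdown point.*

Theorem 3 places no limit on how far $Q$ is from a model distribution. Now let $P$ be spherically symmetric about the origin. The elliptical case reduces to this one by standardization. Let $\mathcal U(P,\epsilon)$ consist of the distributions $(1-\epsilon)P+\epsilon H$, and define for $0<h\le1$

$$b(\epsilon,h):=\sup\big\{\kappa(\Sigma(Q)):\ Q\in\mathcal U(P,\epsilon),\ \gamma(Q)\ge h\big\}.$$

The compactness argument of Dümbgen & Tyler (2005) shows that $b(\epsilon,h)$ is finite. The following theorem gives its size.

**Theorem 4** *Let $P$ be spherical, let $\epsilon\le1/2$, and let $s$ be an integer with $1\le s\le q/2$.*

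*(a) If $\epsilon q\le s+3/4$, then $b(\epsilon,h)\le B_s(C/h)$.*

*(b) If $\epsilon q\ge s+1/2$ and $h\le c$, then $b(\epsilon,h)\ge B_s(c/h)$.*

Whenever $\epsilon q\ge3/2$, the two parts apply with values of $s$ that differ by at most one. Suppose that they apply with the same $s$. Three consequences are worth noting.

(i) As $h\to0$ with $s$ fixed, $b(\epsilon,h)$ has the exact order $h^{-s}$. Each further $1/q$ of contamination costs one further power of $h$.

(ii) As $s\to\infty$ with $h\le c$ fixed, $b(\epsilon,h)$ lies between two powers of $s$ whose exponents are of order $1/h$. Contaminations that stay uniformly away from coplanarity can therefore produce a bias growing faster than any prescribed power of $\epsilon q$.

(iii) At $h=c/s$ we have $b(\epsilon,h)\ge\binom{2s}{s}\ge2^s$. Uniformly in the dimension, a condition number $\kappa$ thus cannot force the index below the order $1/\log\kappa$.

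The contamination behind part (b) is a chain of small clusters. In its simplest form, with $e_1,\dots,e_q$ the standard basis, cluster $j$ consists of the four points

$$e_j\pm\phi e_{j+1},\qquad e_j\pm2\phi e_{j+1}.$$

For $j=s$, the vector $e_{s+1}$ is replaced by a random direction orthogonal to $e_1,\dots,e_s$. The first cluster has mass $3/(2q)$ and the others have mass $1/q$. Equation (1) can accommodate the excess mass of the first cluster only by passing it on to the second coordinate, and this requires an eigenvalue ratio of order $\phi^{-2}$. The second coordinate is then overloaded in turn, and so on. The $s$ ratios multiply, although the index remains at least of order $\phi^2/s$. For (ii), single coordinates are replaced by blocks of growing dimension.

Path-like examples with exponentially large scaling factors are familiar in matrix scaling, cf. Kalantari & Khachiyan (1996). The additional task here is to control all subspaces, rather than only coordinate subspaces, with constants that do not depend on $q$.

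### 2.2 *A margin in the existence condition.*

Artstein-Avidan, Kaplan & Sharir (2020) strengthen (2) to

$$Q\{x:D(x,V)\le\delta^2\}\le(1-\eta)\dim(V)/q\quad\text{for all }V\in\mathcal V.\tag{4}$$

Suppose that $Q$ puts masses $c_i/q$ on finitely many unit vectors $x_i$, and consider the weights $c_i/(x_i^\top\Sigma(Q)^{-1}x_i)$. Their Theorem 1.5 bounds the logarithm of the ratio of the largest to the smallest weight by

$$\log\big(1/\min_ic_i\big)+(q-1)\log\big(8/(\eta\delta^2)\big).$$

Since $c_i\le1$, any bound for $\log\kappa(\Sigma(Q))$ can replace the second term.

**Theorem 5** *(a) If (4) holds with $0<\eta,\delta\le1/2$, then*

$$\log\kappa(\Sigma(Q))\le\frac{4\log(1+2q)}{\eta}\,\log\frac1\delta.$$

*(b) Let $q^{-1/2}\le\eta\le1/240$ and $0<\delta\le cq^{-1/2}$, and let $P$ be spherical. Then some $Q\in\mathcal U(P,1/2)$ satisfies (4) and*

$$\log\kappa(\Sigma(Q))\ge\frac{\log q}{960\,\eta}\,\log\frac1\delta.$$

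For a fixed small margin $\eta$, the exponent of $1/\delta$ is therefore of order $\log q$. It is much smaller than $q$, but it cannot be made independent of the dimension.

## 3 The symmetrized scatter functional

Let $P\ominus Q$ be the conditional distribution of $\boldsymbol x-\boldsymbol y$ given $\boldsymbol x\ne\boldsymbol y$, for independent $\boldsymbol x\sim P$ and $\boldsymbol y\sim Q$. Dümbgen's (1998) functional is $\Sigma_{\rm s}(Q):=\Sigma(Q\ominus Q)$. At smooth distributions, Dümbgen & Tyler (2005) found that its breakdown point solves $(2\epsilon-\epsilon^2)q=1$. Under tight contamination the corresponding equation is $\epsilon^2q=1$. The same two quantities govern the bias beyond breakdown.

For a family $\mathcal H$ of distributions, let

$$b_{\rm s}(\epsilon,h\mid\mathcal H):=\sup\big\{\kappa(\Sigma_{\rm s}(Q)):\ Q=(1-\epsilon)P+\epsilon H,\ H\in\mathcal H,\ \gamma(Q\ominus Q)\ge h\big\}.$$

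We omit $\mathcal H$ when it contains all distributions.

**Theorem 6** *Let $P$ be spherical with $P\{0\}=0$, and let $s$ be an integer with $1\le s\le q/2$.*

*(a) Suppose that $\epsilon':=2\epsilon-\epsilon^2\le1/2$. If $\epsilon'q\le s+3/4$, then $b_{\rm s}(\epsilon,h)\le B_s(C/h)$. If $\epsilon'q\ge s+1/2$ and $h\le c$, then $b_{\rm s}(\epsilon,h)\ge B_s(c/h)$.*

*(b) Suppose that $\epsilon^2\le1/2$ and $s+1/2\le\epsilon^2q<s+1$. Let $\mathcal H$ be tight and contain all distributions on some ball around the origin. Then, for $h\le c$,*

$$B_s(c/h)\le b_{\rm s}(\epsilon,h\mid\mathcal H)\le K\,B_s(2/h),$$

*where $K<\infty$ depends only on $q$, $\epsilon$, $P$ and $\mathcal H$.*

Restricting attention to tight contamination thus lowers the exponent of $1/h$ from about $(2\epsilon-\epsilon^2)q$ to about $\epsilon^2q$. It does not remove the exponential example, which can be placed in an arbitrarily small neighborhood of the center.

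## 4 The multivariate t M-functionals

For an integer $\nu\ge1$, the scatter-only t M-functional $\Sigma^o_\nu(Q)$ solves

$$M=(\nu+q)\,E_Q\frac{\boldsymbol x\boldsymbol x^\top}{\nu+\boldsymbol x^\top M^{-1}\boldsymbol x}.$$

Let $U_\nu$ be the uniform distribution on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$. Identity (13) of Dümbgen & Tyler (2005) states that

$$\Sigma(Q\otimes U_\nu)\ \propto\ \operatorname{diag}\big(\Sigma^o_\nu(Q),I_\nu\big)\tag{5}$$

whenever the left-hand side exists.

Let $P$ be the standard spherical t distribution on $\nu$ degrees of freedom, so that $\Sigma_\nu^o(P)=I$. The condition number of the matrix in (5) then measures bias in both shape and scale. Let $b_\nu(\epsilon,h)$ be its supremum over all $Q\in\mathcal U(P,\epsilon)$ with $\gamma(Q\otimes U_\nu)\ge h$, the index being computed in $\mathbb R^{q+\nu}$.

**Theorem 7** *Let $P$ and $\nu$ be as above, let $\epsilon\le1/2$, and let $s$ be an integer with $1\le s\le\min\{q,(q+\nu)/2\}$.*

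*(a) If $\epsilon(q+\nu)\le s+3/4$, then $b_\nu(\epsilon,h)\le B_s(C/h)$.*

*(b) If $\epsilon(q+\nu)\ge s+1/2$ and $h\le c$, then $b_\nu(\epsilon,h)\ge B_s(c/h)$.*

## References

ADROVER, J.G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. *Ann. Statist.* **26**, 2301-2320.

ALON, N. & MILMAN, V.D. (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* **38**, 73-88.

ARTSTEIN-AVIDAN, S., KAPLAN, H. & SHARIR, M. (2020). On radial isotropic position: theory and algorithms. arXiv:2005.04918.

DASGUPTA, S. & GUPTA, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22**, 60-65.

DÜMBGEN, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50**, 471-491.

DÜMBGEN, L. & TYLER, D.E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* **32**, 247-264.

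FORSTER, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612-625.

FRANKS, C. & MOITRA, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

HARDT, M. & MOITRA, A. (2013). Algorithms and hardness for robust subspace recovery. *Proc. 26th Conference on Learning Theory*, 354-375.

JAMBULAPATI, A., LI, J. & TIAN, K. (2025). Radial isotropic position via an implicit Newton's method. arXiv:2504.05687.

JERRUM, M. & SINCLAIR, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18**, 1149-1178.

KALANTARI, B. & KHACHIYAN, L. (1996). On the complexity of nonnegative-matrix scaling. *Linear Algebra Appl.* **240**, 87-103.

KENT, J.T. & TYLER, D.E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* **15**, 247-254.

KWOK, T.C., LAU, L.C. & RAMACHANDRAN, A. (2019). Spectral analysis of matrix scaling and operator scaling. *Proc. 60th IEEE Symposium on Foundations of Computer Science*.

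LAU, L.C. & RAMACHANDRAN, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

MARONNA, R.A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4**, 51-67.

MARONNA, R.A. & YOHAI, V.J. (1990). The maximum bias of robust covariances. *Comm. Statist. Theory Methods* **19**, 3925-3933.

STAHEL, W.A. (1981). Breakdown of covariance estimators. Research report 31, Fachgruppe Statistik, ETH Zürich.

TYLER, D.E. (1986). Breakdown properties of the M-estimators of multivariate scatter. Technical report, Rutgers University; arXiv:1406.4904.

TYLER, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234-251.

## Appendix

We use the elementary bounds

$$B_s(N)\le\big(e(1+N/s)\big)^s,\qquad B_s(n)\le\big(e(1+s/n)\big)^n\quad\text{for integers }n\ge1.\tag{6}$$

They follow from $B_s(N)\le(s+N)^s/s!$ and $B_s(n)=B_n(s)$.

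**Lemma 8** *(a) The index $\gamma(Q)$ lies in $[0,1]$, is weakly continuous in $\Pi Q$, and is positive if, and only if, (2) holds.*

*(b) Let $P$ be spherical and let $V\in\mathcal V$ have codimension $d$. For all $\beta>0$,*

$$P\{D(\boldsymbol x,V)\le\beta d/q\}\le\min\big\{(e\beta)^{d/2},(e\beta)^{1/2}\big\}.$$

*If $0\le t\le1$ and $E_Pt\ge\tau\ge0$, then $E_P[t(\boldsymbol x)D(\boldsymbol x,V)]\ge(d/q)\,\tau^3/9$.*

**Proof of Lemma 8.** For fixed $V$, the infimum of the numerator in (3) is $\int_0^{k/q}F_V^{-1}(u)\,du$, where $F_V$ is the distribution function of $D(\boldsymbol x,V)$. This integral is jointly continuous in $V$ and $\Pi Q$, and it vanishes exactly when $Q(V)\ge k/q$. Compactness of the Grassmannians now gives the continuity and the criterion for positivity. Taking $t\equiv k/q$ and averaging over a uniformly distributed $V$ gives $\gamma\le1$.

For $\beta<1$, Dasgupta & Gupta (2003, Lemma 2.2) bound the probability in (b) by $(\beta e^{1-\beta})^{d/2}$. This implies the stated bound, which is trivial for $e\beta\ge1$. Hence $F_V^{-1}(u)\ge(d/q)u^2/e$, and we integrate over $[0,\tau]$. ∎

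For the upper bounds, suppose that (2) holds. Rotate coordinates so that $\Sigma(Q)$ is proportional to $M=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, with $\lambda_1\ge\dots\ge\lambda_q=1$, and normalize $\boldsymbol x$ to unit length. Let $V_k$ be the span of the first $k$ coordinate axes, and put

$$w(x):=\frac1{x^\top M^{-1}x},\qquad t_r(x):=w(x)\sum_{i\le r}\frac{x_i^2}{\lambda_i},\qquad T_k:=\sum_{i>k}\lambda_i.$$

**Lemma 9** *For $1\le r\le q$ and $1\le k<q$, we have $0\le t_r\le\min\{1,w/\lambda_r\}$, $E_Qt_r=r/q$, and*

$$q\,E_Q[t_r(\boldsymbol x)D(\boldsymbol x,V_k)]\le T_k/\lambda_r.$$

**Proof of Lemma 9.** The pointwise bounds follow from $t_q=1$, $\|x\|=1$ and $\lambda_i\ge\lambda_r$ for $i\le r$. The diagonal entries of (1) read $qE_Q[wx_i^2]=\lambda_i$. This gives both $E_Qt_r=r/q$ and $qE_Q[wD(\boldsymbol x,V_k)]=T_k$. ∎

**Proof of Theorem 2.** By Lemma 9, the pair $(V_k,t_k)$ is admissible in (3), and so $\gamma(Q)\,k(q-k)/q\le T_k/\lambda_k$. As in the classical diameter bound for expanders (Alon & Milman, 1985), this yields a growth inequality:

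$$T_{k-1}=T_k+\lambda_k\le T_k\Big(1+\frac{2}{\gamma(Q)\min\{k,q-k\}}\Big).\tag{7}$$

The $i$-th smallest of the numbers $\min\{k,q-k\}$, $1\le k<q$, is at least $i/2$. Multiplying (7) over $k$ and using $T_{q-1}=1$ gives $\lambda_1\le T_0\le B_{q-1}(4/\gamma(Q))$. ∎

All lower bounds use one construction. Decompose $\mathbb R^q$ into consecutive coordinate blocks $W_1,\dots,W_{L+1}$ of dimensions $q_1,\dots,q_{L+1}$, and write $r_j:=q_1+\dots+q_j$. Fix $0<\phi\le1/10$ and put $\mu:=\phi^2/20$. For $1\le j\le L$, let $G_j$ be the distribution of

$$\boldsymbol y+\phi\,\xi\,\boldsymbol z.$$

Here $\boldsymbol y$, $\boldsymbol z$ and $\xi$ are independent and uniform on, respectively, the unit sphere of $W_j$, the unit sphere of $W_{j+1}$, and $\{\pm1,\pm2\}$. A *chain* is a measure

$$R=\sum_{j=1}^Lm_jG_j,\qquad m_j=a_j+a_j',\qquad a_j,a_j'>0,\qquad \tfrac12\le a_j'/a_j\le2.$$

We regard $a_j$ as mass charged to $W_j$, and $a'_j$ as mass charged to $W_{j+1}$.

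For any finite measure $R$, define $\Gamma(R,V):=\int\big(1-D(x,V)/\mu\big)^+R(dx)$. If $0\le t\le1$, then $tD\ge\mu t-(\mu-D)^+$. Every admissible pair in (3) therefore satisfies

$$q\,E_Q[t(\boldsymbol x)D(\boldsymbol x,V)]\ge\mu\big(k-\Gamma(qQ,V)\big).\tag{8}$$

Given $V$ of dimension $k$, let $p_j$ be the average of $1-D(y,V)$ over unit vectors $y\in W_j$. Taking the trace of the projection onto $V$ shows that $\sum_jq_jp_j=k$. Put

$$\Delta_j:=p_j(1-p_{j+1})+p_{j+1}(1-p_j).$$

The next lemma reduces the study of an arbitrary subspace to these numbers.

**Lemma 10** *For every chain $R$ and every $V\in\mathcal V$,*

$$\Gamma(R,V)\le\sum_{j=1}^L(a_jp_j+a_j'p_{j+1})-\frac1{30}\sum_{j=1}^Lm_j\Delta_j.$$

**Proof of Lemma 10.** Fix orthonormal vectors $y,z$ with projections $\bar y,\bar z$ onto $V^\perp$. Let $\alpha=\|\bar y\|^2$ and $\beta=\|\bar z\|^2$. For $\xi\in\{\pm1,\pm2\}$ put $u_\xi=\bar y+\phi\xi\bar z$ and $d_\xi=D(y+\phi\xi z,V)$, so that $\|u_\xi\|^2\le1.04\,d_\xi$. We claim that

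$$\frac14\sum_\xi(1-d_\xi/\mu)^+\le(1-\alpha)(1-0.7\beta).\tag{9}$$

This is clear if no term on the left is positive.

Suppose that exactly one term is positive. The left side is then at most $1/4$. For the corresponding $\xi$ we have $\sqrt\alpha\le\|u_\xi\|+2\phi\le2.23\,\phi$. Hence $\alpha\le0.05$, and the right side is at least $0.285$.

Suppose that at least two terms are positive. Let $d_\xi\le d_\zeta=:d<\mu$ be the two smallest values. The left side is at most

$$\tfrac14+\tfrac34(1-d/\mu)=1-15\,d/\phi^2.$$

The identities

$$\bar y=\frac{\zeta u_\xi-\xi u_\zeta}{\zeta-\xi},\qquad\phi\bar z=\frac{u_\zeta-u_\xi}{\zeta-\xi}$$

give $\alpha\le9\cdot1.04\,d$ and $\phi^2\beta\le4\cdot1.04\,d$. Thus $\alpha+\beta\le15\,d/\phi^2$, and the left side of (9) is at most $1-\alpha-\beta\le(1-\alpha)(1-\beta)$. This proves (9).

Averaging (9) over the independent vectors $\boldsymbol y$ and $\boldsymbol z$ gives $\Gamma(G_j,V)\le p_j-0.7\,p_j(1-p_{j+1})$. Consequently,

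$$m_j\Gamma(G_j,V)-a_jp_j-a_j'p_{j+1}\le(a_j'-0.7m_j)\,p_j(1-p_{j+1})-a_j'\,p_{j+1}(1-p_j).$$

Since $m_j/3\le a_j'\le2m_j/3$, the right side is at most $-m_j\Delta_j/30$. ∎

**Proof of Theorem 3.** Consider blocks with $q_1=q_{L+1}=1$ whose neighboring dimensions differ by a factor of at most two. Set

$$a_1=a_L'=1,\qquad a_{j-1}'=a_j=q_j/2\quad(2\le j\le L).$$

This defines a chain $R$ in which each block is charged exactly its dimension, so $Q:=R/q$ is a probability distribution. Suppose that, for some $n\ge1$,

$$\min\{r_j,q-r_j\}\le12\,n\,m_j\qquad(1\le j\le L).\tag{10}$$

We bound the index by a canonical path argument, cf. Jerrum & Sinclair (1989). For independent Bernoulli variables with means $p_j$, the number $\Delta_j$ is the probability that the $j$-th and the $(j+1)$-th differ. Hence, for $i<l$,

$$p_i(1-p_l)+p_l(1-p_i)\le\Delta_i+\dots+\Delta_{l-1}.$$

Also, $\Delta_j$ is at least $p_j(1-p_j)$ and at least $p_{j+1}(1-p_{j+1})$, which gives $\sum_iq_ip_i(1-p_i)\le\sum_jm_j\Delta_j$. Together with (10), these inequalities yield

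$$k(q-k)=\sum_{i,l}q_iq_l\,p_i(1-p_l)\le\sum_jr_j(q-r_j)\Delta_j+q\sum_jm_j\Delta_j\le13\,nq\sum_jm_j\Delta_j.$$

The first sum in Lemma 10 equals $k$. Therefore (8) gives

$$\gamma(Q)\ge\phi^2/(7800\,n).\tag{11}$$

Now let $A$ act on $W_j$ as multiplication by $(2\phi^2)^{-j}$. For $y\in W_j$ and $z\in W_{j+1}$, the vector $A(y+\phi\xi z)$ is proportional to $z+\phi(2/\xi)y$. Moreover, $2/\xi$ is again uniform on $\{\pm1,\pm2\}$. Up to rescaling of individual points, $AQ$ is thus obtained from the same construction with the order of the blocks reversed. So (11) holds for $AQ$ as well.

By Lemma 8, convolving $Q$ with a sufficiently concentrated Gaussian distribution changes both indices by arbitrarily little. For the resulting distribution, again called $Q$, equivariance gives

$$\kappa(S(Q))\,\kappa(S(AQ))\ge\kappa(AA^\top)=(2\phi^2)^{-2L}.$$

One of the two factors is therefore at least $(2\phi^2)^{-L}$. It remains to choose the parameters. Put $N:=c/h\ge1$.

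If $N\ge q/4$, take all $q_j=1$, $n=q$ and $\phi^2=q/(400N)$. Then (10) holds and $L=q-1$. By (6), $(200N/q)^{q-1}\ge B_{q-1}(N)$.

If $N<q/4$, take $n=\lceil N\rceil\le q/2$ and $\phi=1/10$. Let $\ell\ge1$ be the largest integer with $2n(2^\ell-1)\le q$, so that $1+q/n<2^{\ell+2}$. Start with $n$ blocks of each of the dimensions $1,2,\dots,2^{\ell-1}$ in increasing order, followed by the same dimensions in decreasing order. The remaining dimension is less than $2n2^\ell$. It is thus a sum of fewer than $2n$ terms $2^\ell$ and at most one term $2^i$ for each $i<\ell$. Insert the former in the middle, and each of the latter next to a block of equal dimension.

The resulting sequence is unimodal, and no value occurs more than $3n$ times. Hence $\min\{r_j,q-r_j\}\le6n\max\{q_j,q_{j+1}\}$, which implies (10). Since $L\ge n\ell$, (6) gives

$$(2\phi^2)^{-L}\ge50^{n\ell}\ge(e\,2^{\ell+2})^n\ge B_{q-1}(N).$$

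In both cases $\phi^2/n\ge1/(400N)$, so the bound (11) strictly exceeds $h$. ∎

**Lemma 11** *Let $P$ be spherical, let $1\le n\le s\le(q-1)/2$ be integers, and let $0<\phi\le10^{-4}$. There are an integer $\ell\ge1$ with $1+s/n<2^{\ell+2}$ and a distribution $Q^*\in\mathcal U\big(P,(s+1/2)/q\big)$ such that:*

*(i) $\Gamma(qQ^*,V)\le\big(1-1/(120n)\big)\dim(V)$ whenever $1\le\dim(V)\le3q/4$;*

*(ii) $\gamma(Q^*)\ge\phi^2/(2400\,n)$;*

*(iii) $\kappa(\Sigma(Q^*))\ge(8\phi^2)^{-n\ell}$;*

*(iv) $Q^*$ is invariant under orthogonal transformations of the last $q-s$ coordinates.*

**Proof of Lemma 11.** Let $\ell$ be the largest integer with

$$m:=n(2^\ell-1)+2^{\ell-2}\le s+1/2.$$

Then $\ell\ge1$, and maximality gives $1+s/n<2^{\ell+2}$. Take $L=n\ell$ blocks, namely $n$ of each of the dimensions $1,2,\dots,2^{\ell-1}$ in increasing order, and let $W_{L+1}$ contain all remaining coordinates. Set

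$$a_1=1,\qquad a_{j-1}'=a_j=q_j/2\quad(2\le j\le L),\qquad a_L'=q_L/2.$$

This chain $R$ has total mass $m\le q/2$, and $r_j\le2nq_j\le2nm_j$ for $j\le L$. Put $Q^*:=R/q+(1-m/q)P$. Since $r_L\le s$, property (iv) holds.

Let $\dim(V)=k$. Every block except the last is charged exactly its dimension. The first sum in Lemma 10 therefore equals $k-(q-m)p_{L+1}$. Since $p_j-p_{j+1}\le\Delta_j$, summation by parts gives

$$k\le q\,p_{L+1}+\sum_jr_j\Delta_j\le2(q-m)p_{L+1}+2n\sum_jm_j\Delta_j.$$

Lemma 10 now yields $\Gamma(R,V)\le k-k/(60n)$. If $k\le3q/4$, then Lemma 8.b gives

$$\Gamma(qP,V)\le q(4e\mu)^{q/8}\le q\,\phi^{q/4}\le q\,10^{-q}\le\frac1{60q}\le\frac k{120n},$$

where we used $q\ge3$ and $n\le q/2$. This proves (i).

For $k\le3q/4$, property (i) and (8) show that the ratio in (3) is at least $\mu/(120n)$. For $k>3q/4$ and any admissible $t$, the function $(1-m/q)t$ has $P$-expectation at least $1/4$. By Lemma 8.b the ratio is then at least $1/576$. This proves (ii), and in particular $\Sigma(Q^*)$ exists.

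By uniqueness and invariance, $\Sigma(Q^*)$ acts on each block $W_j$ as a scalar $\rho_j$. Standardize equation (1) and take the trace over the first $j$ blocks, where $j\le L$. The result is $r_j$. The components $G_1,\dots,G_{j-1}$ lie within these blocks and contribute their whole mass, which is $r_j-a_j$. All contributions are nonnegative, so that of $G_j$ is at most $a_j$. Hence

$$\frac{m_j}{1+4\phi^2\rho_j/\rho_{j+1}}\le m_j\,E\,\frac1{1+\phi^2\xi^2\rho_j/\rho_{j+1}}\le a_j\le\frac23m_j.$$

It follows that $\rho_j/\rho_{j+1}\ge1/(8\phi^2)$. Multiplying over $j$ proves (iii). ∎

**Proof of Theorem 4.** For part (b), put $N:=c/h\ge1$. If $N\ge s$, apply Lemma 11 with $n=s$ and $\phi^2=10^{-8}s/N$. If $N<s$, apply it with $n=\lceil N\rceil$ and $\phi^2=10^{-8}$. In the first case $1/(8\phi^2)>e(1+N/s)$, and in the second $(8\phi^2)^{-\ell}>e\,2^{\ell+2}>e(1+s/n)$. In both cases $\phi^2/n\ge10^{-8}/(2N)$. Thus (6) gives

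$$\gamma(Q^*)>h\quad\text{and}\quad\kappa(\Sigma(Q^*))>B_s(c/h).\tag{12}$$

For part (a), let $Q=(1-\epsilon)P+\epsilon H$ satisfy $\gamma(Q)\ge h$, and use the notation of Lemma 9. If $r>\epsilon q$, then $(1-\epsilon)t_r$ has $P$-expectation at least $r/q-\epsilon$. Lemmas 8.b and 9, applied with $k=q-1$, give

$$\lambda_r\le9\,(r/q-\epsilon)^{-3}.\tag{13}$$

We show that, for an absolute constant $C_0$,

$$\lambda_1\le C_0\,(s+1)^2B_s(2/h).\tag{14}$$

If $q<16$, then (13) with $r=s+1$ bounds $T_s$ by an absolute constant. Applying (7) for $k\le s$ gives (14).

Let $q\ge16$. By (13), $\lambda_l\le576$ for all $l\ge\lceil3q/4\rceil$. There are $d\ge q/4$ such indices, and they all exceed $s+1$. Representing the direction of $\boldsymbol x\sim P$ by a standard Gaussian vector, we obtain for $i\le s+1$

$$q\,E_P[wx_i^2]\le576\,q\,E\big[1/\chi_d^2\big]=\frac{576\,q}{d-2}\le\Lambda:=4608.$$

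Hence $qE_Pt_k\le k\Lambda/\lambda_k$ for $k\le s+1$. In particular,

$$s+1=qE_Qt_{s+1}\le\epsilon q+(s+1)\Lambda/\lambda_{s+1},$$

so that $\lambda_{s+1}\le4(s+1)\Lambda$.

Next, $w\sum_{i>s}x_i^2\le\lambda_{s+1}$ pointwise, and $q\epsilon E_H[wx_i^2]\le\lambda_i$ for every $i$. For $k\le s$, the definition of the index therefore gives

$$\begin{aligned}\frac{hk}2&\le qE_Q[t_kD(\boldsymbol x,V_k)]\le qE_Pt_k+\frac{q\epsilon}{\lambda_k}E_H[wD(\boldsymbol x,V_k)]\\&\le\frac1{\lambda_k}\Big(s\Lambda+(s+1)\lambda_{s+1}+\sum_{i=k+1}^s\lambda_i\Big)\le\frac{\widetilde T_k}{\lambda_k},\end{aligned}$$

where $\widetilde T_k:=5(s+1)^2\Lambda+\sum_{i=k+1}^s\lambda_i$. Thus $\widetilde T_{k-1}\le\widetilde T_k\big(1+2/(hk)\big)$. Since $\lambda_1\le\widetilde T_0$, this proves (14).

Finally, $C_0\le B_s(C_0)$ and $s+1=B_s(1)$. Comparing factors shows that $B_s(a)B_s(a')\le B_s(3aa')$ for $a,a'\ge1$. Hence (14) is at most $B_s(C/h)$. ∎

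**Proof of Theorem 5.** For part (a), use the notation of Lemma 9 and put $\theta:=1-\eta$. Define $p\in(0,1)$ by $\delta^{-2p}=\theta^{-1/2}$.

For fixed $x$, the numbers $wx_i^2/\lambda_i$ are probability weights on $\{1,\dots,q\}$, under which $\lambda_i$ has mean $w$. Each weight has $Q$-expectation $1/q$. Jensen's inequality therefore gives

$$\sum_i\lambda_i^p\le q\,E_Q[w^p].$$

Let $l(x)$ be the smallest $l\ge1$ with $D(x,V_l)\le\delta^2$. Then $\sum_{i\ge l(x)}x_i^2>\delta^2$, so $w(x)\le\lambda_{l(x)}/\delta^2$. By (4), $Q\{l(\boldsymbol x)\le k\}\le\theta k/q$ for $k<q$. With $Z:=\sum_i(\lambda_i^p-1)$, summation by parts yields

$$E_Q\big[\lambda_{l(\boldsymbol x)}^p-1\big]=\sum_{k<q}(\lambda_k^p-\lambda_{k+1}^p)\,Q\{l(\boldsymbol x)\le k\}\le\theta Z/q.$$

Combining these inequalities gives $q+Z\le\theta^{-1/2}(q+\theta Z)$, that is, $Z\le q/\sqrt\theta\le2q$. Hence $\lambda_1^p\le1+2q$. Since $1/p\le4\log(1/\delta)/\eta$, part (a) follows.

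For part (b), apply Lemma 11 with

$$s=\lfloor(q-1)/2\rfloor,\qquad n=\lfloor1/(240\eta)\rfloor,\qquad\phi^2=20\,\delta^2/\eta.$$

These values are admissible, because $1\le n\le\sqrt q/240\le s$ and $\phi^2\le20c\delta$. Here $\mu=\delta^2/\eta$, so $1-D/\mu\ge1-\eta$ wherever $D\le\delta^2$. For $k=\dim(V)\le3q/4$, property (i) gives

$$q\,Q^*\{D(\boldsymbol x,V)\le\delta^2\}\le k\,\frac{1-2\eta}{1-\eta}\le k(1-\eta).$$

For $k>3q/4$, Lemma 8.b bounds the same probability by $1/2+\sqrt{eq}\,\delta<3(1-\eta)/4$. Thus (4) holds.

Finally, $8\phi^2\le\delta$ and $n\ge1/(480\eta)$. Also $2^{\ell+2}>s/n\ge60\sqrt q$, so $\ell\ge(\log q)/2$. Property (iii) completes the proof. ∎

For the remaining proofs, let $U$ be the uniform distribution on the unit sphere, and let $Q^*$ be the distribution in (12). For any $\epsilon^*\in[(s+1/2)/q,1]$ we can write

$$\Pi Q^*=(1-\epsilon^*)U+\epsilon^*G,\tag{15}$$

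where $G$ is a symmetric distribution on the sphere with the invariance property (iv). By Proposition 1 and Lemma 8.a, the strict inequalities (12) persist throughout a weak neighborhood of $\Pi Q^*$.

**Proof of Theorem 6.** If $Q\in\mathcal U(P,\epsilon)$, then $Q\ominus Q\in\mathcal U(P\ominus P,\epsilon')$, and $P\ominus P$ is spherical. The upper bound in (a) therefore follows from Theorem 4.a.

For the lower bound in (a), take $G$ from (15) with $\epsilon^*=\epsilon'$. Let $H_j$ be the distribution of $j^{J}\boldsymbol u$, where $\boldsymbol u\sim G$ and $J$ is independent and uniform on $\{1,\dots,j\}$. These radii tend to infinity. With probability $1-1/j$, two independent radii differ by a factor of at least $j$. Hence both $\Pi(P\ominus H_j)$ and $\Pi(H_j\ominus H_j)$ converge to $G$, and the probability of a tie tends to zero. For $Q_j=(1-\epsilon)P+\epsilon H_j$ it follows that $\Pi(Q_j\ominus Q_j)\to\Pi Q^*$, as required.

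For the lower bound in (b), take $\epsilon^*=\epsilon^2$ and use the radii $j^{-J}$ instead. Then $H_j\in\mathcal H$ for large $j$. Now $\Pi(P\ominus H_j)\to U$ and $\Pi(H_j\ominus H_j)\to G$, so again $\Pi(Q_j\ominus Q_j)\to\Pi Q^*$.

For the upper bound in (b), note that $H\ominus H$ has weight at most $\epsilon^2$ in $Q\ominus Q$. The remainder is a mixture of $P\ominus P$, $P\ominus H$ and $H\ominus P$. Under each of these, the probability of $\{D(\cdot,V)\le\delta^2\}$ tends to zero with $\delta$, uniformly over hyperplanes $V$ and $H\in\mathcal H$. Indeed, the lengths of the differences are tight, and all one-dimensional projections of $P$ have the same continuous distribution.

Put $g:=(s+1)/q-\epsilon^2>0$, and choose $\delta$ so that these probabilities are at most $g/2$. Applying Lemma 9 to $Q\ominus Q$ gives

$$1/\lambda_{s+1}\ge q\,E\big[t_{s+1}D(\cdot,V_{q-1})\big]\ge q\,\delta^2g/2.$$

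Thus $T_s\le K:=2/(\delta^2g)$, and (7) for $k\le s$ yields $\lambda_1\le KB_s(2/h)$. ∎

**Proof of Theorem 7.** Let $\boldsymbol g$ and $\boldsymbol g'$ be independent standard Gaussian vectors in $\mathbb R^q$ and $\mathbb R^\nu$. Then $\sqrt\nu\,(\boldsymbol g,\boldsymbol g')/\|\boldsymbol g'\|$ has distribution $P\otimes U_\nu$, so $\Pi(P\otimes U_\nu)$ is uniform. Part (a) follows from (5) and Theorem 4.a in dimension $q+\nu$.

For part (b), use (15) in dimension $q+\nu$ with $\epsilon^*=\epsilon$. Since $s\le q$, the distribution $G$ is invariant under orthogonal transformations of the last $\nu$ coordinates. A vector $(\boldsymbol u_1,\boldsymbol u_2)\sim G$ is therefore distributed as $(\boldsymbol u_1,\|\boldsymbol u_2\|\boldsymbol v)$, where $\boldsymbol v$ is an independent uniform unit vector in $\mathbb R^\nu$.

Let $H_j$ be the distribution of $\sqrt\nu\,\boldsymbol u_1/(\|\boldsymbol u_2\|+1/j)$. Then $H_j\otimes U_\nu$ has the same distribution of directions as $\big(\boldsymbol u_1,(\|\boldsymbol u_2\|+1/j)\boldsymbol v\big)$, so $\Pi(H_j\otimes U_\nu)\to G$. With $Q_j=(1-\epsilon)P+\epsilon H_j$ we obtain $\Pi(Q_j\otimes U_\nu)\to\Pi Q^*$. Together with (5) and (12), this proves part (b). ∎
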